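\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,mathtools,hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{condition}{Condition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\Id}{\mathrm{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\normal}{\mathsf{N}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\fp}{\mathfrak{p}}
\newcommand{\fq}{\mathfrak{q}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\dist}{dist}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}

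\title{Dimension-Free Gaussian Coupling for\\ Generalized First-Order Methods on Wigner Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reeves proved that a generalized first-order method driven by a Gaussian matrix can be coupled to its state evolution process with a Euclidean error that does not grow with the dimension. We prove the same tail bound for Wigner matrices with arbitrary sub-Gaussian entries, including random signs. The nonlinearities are Lipschitz, may be non-separable, and may have full memory. The only additional hypothesis is that their means under state evolution are delocalized. For a Gaussian matrix this can always be arranged by a rotation, so the result contains the Gaussian theorem. It gives universality at the optimal rate $n^{-1/2}$, with sub-Gaussian deviations, for every Lipschitz statistic of the trajectory. The proof replaces Gaussian conditioning by an approximate integration-by-parts formula for the posterior law of the matrix. Lower bounds show that neither delocalization nor non-degeneracy of the covariance can be dropped.
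\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

Gradient methods, approximate message passing (AMP) and many related algorithms access a symmetric data matrix $A\in\R^{n\times n}$ only through matrix-vector products. Their common form is the generalized first-order method
\begin{align}
x_t=Af_t(x_1,\dots,x_{t-1})+g_t(x_1,\dots,x_{t-1}),\qquad t\in[T], \label{eq:x}
\end{align}
with $f_t,g_t\colon(\R^n)^{t-1}\to\R^n$. For random $A$, state evolution predicts that the iterates behave like
\begin{align}
y_t=m_t(y_1,\dots,y_{t-1})+w_t, \label{eq:y}
\end{align}
where $(w_t)$ is centered Gaussian with $\E[w_sw_t^\top]=\Sigma_{st}\Id_n$, and $(m,\Sigma)$ is computed from $(f,g)$.

Reeves \cite[Theorem~1]{reeves} established a strong form of this prediction for the Gaussian orthogonal ensemble (GOE). If the functions are Lipschitz and $\Sigma$ is well conditioned, then there is a coupling with $\norm{x_t-y_t}=O(1)$, although each vector has length of order at least $\sqrt n$. The proof uses the explicit conditional law of a Gaussian matrix given the past iterates. No such formula is available for other entry distributions. For a matrix of random signs, a single exact product $Af_1$ can even determine all of $A$.

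We show that the dimension-free bound nevertheless holds throughout the following class.

\begin{condition}[Wigner Matrix]\label{cond:W}
The matrix $\xi\coloneqq\sqrt n\,A$ is symmetric. Its entries $(\xi_{ij})_{i\le j}$ are independent and centered, with $\E\exp(\xi_{ij}^2/K^2)\le2$ for all $i,j$ and $\E\xi_{ij}^2=1$ for $i\ne j$.
\end{condition}

The entries may be discrete, skewed, and non-identically distributed. The following is a special case of our main bound, Theorem~\ref{thm:main}.

\begin{theorem}[Dimension-Free Universality]\label{thm:intro}
Let $A$ satisfy Condition~\ref{cond:W} and let each $f_t$ and $g_t$ be $L$-Lipschitz. Let $(m,\Sigma)$ be given by Definition~\ref{def:SE}, with the eigenvalues of $\Sigma$ in $[\lambda,1/\lambda]$ for some $\lambda>0$. Suppose that the vectors $\bar f_t\coloneqq\E f_t(y_{<t})$ satisfy
\begin{align}
\frac1n\sum_{i=1}^n\exp\big(\bar f_{t,i}^{\,2}/K^2\big)\le2,\qquad t\in[T]. \label{eq:deloc}
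\end{align}
Then \eqref{eq:x} and \eqref{eq:y} admit a coupling with
\[
\bP\Big[\max_{t\in[T]}\norm{x_t-y_t}\ge C\sqrt r\Big]\le2e^{-r}\qquad\text{for all }0\le r\le n,
\]
where $C$ depends only on $(T,L,K,\lambda)$.
\end{theorem}

Hypothesis \eqref{eq:deloc} concerns only $T$ deterministic vectors, and these are computed from the comparison process. For the GOE it can be removed by a change of basis, which recovers \cite[Theorem~1]{reeves} in full (Corollary~\ref{cor:GOE}). For non-Gaussian matrices, the closest earlier results on \eqref{eq:x} are either asymptotic and restricted to structured classes of non-separable functions \cite{lwf}, or restricted to row-separable functions with an exponent in the rate that deteriorates with $T$ \cite{han}. Theorem~\ref{thm:intro} gives the normalized error $n^{-1/2}$ for every fixed $T$. We do not track the dependence of $C$ on $T$, so we do not extend the bounds of \cite{reeves} for growing horizons.

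\paragraph{Outline of contributions:}
\begin{enumerate}
\item \textbf{Coupling without Gaussian Conditioning:} We observe each matrix-vector product through noise whose total size is of order one. The posterior law of the matrix then satisfies the Gaussian integration-by-parts formula up to an error of order $1/n$ per off-diagonal entry (Theorem~\ref{thm:defect}). This yields the coupling (Theorem~\ref{thm:coupling}).
\item \textbf{Non-Asymptotic Universality:} We bound the coupling error for all Lipschitz nonlinearities with non-degenerate state evolution. A violation of \eqref{eq:deloc} enters only through an additive term (Theorem~\ref{thm:main}).
\item \textbf{Lower Bounds:} For sign matrices, the order of the error and its $\sqrt r$ tail are optimal. The conclusion fails if either \eqref{eq:deloc} or the dependence on the smallest eigenvalue of $\Sigma$ is removed (Theorem~\ref{thm:LB}).
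\end{enumerate}

\paragraph{Notation} We write $\norm{\cdot}$ for the Euclidean and Frobenius norms and $\norm{\cdot}_\op$ for the spectral norm. For a matrix $H$, the $i$-th row is $H_i$ (viewed as a column vector), and $H_I$ is the submatrix with rows in $I$. For a random vector or matrix, $\norm{U}_{L^p}=(\E\norm{U}^p)^{1/p}$. For a real random variable, $\norm{U}_{\psi_2}=\inf\{a>0:\E e^{U^2/a^2}\le2\}$. The $p$-Wasserstein distance is $W_p$. We use standard multi-index notation. Positive constants $C,c$, and those implicit in $O(\cdot)$, depend only on $(T,L,K,\lambda)$ and may change from line to line.

\section{Background}

\subsection{State Evolution}

We use the state evolution of \cite{reeves}. Put $X=[x_1,\dots,x_T]$, and define $Y$ and $W$ in the same way. Put $F(Y)=[f_1,f_2(y_1),\dots,f_T(y_{<T})]$.

\begin{definition}[State Evolution]\label{def:SE}
For $t=1,\dots,T$ in turn, set
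\[
\Sigma_{st}=\tfrac1n\E\langle f_s(y_{<s}),f_t(y_{<t})\rangle\ \ (s\le t),\qquad
(b_{st})_{s<t}=\tfrac1n\Sigma_{<t}^{-1}\E\big[W_{<t}^\top f_t(y_{<t})\big],\qquad
m_t=g_t+\sum_{s<t}b_{st}f_s.
\]
Here $W_{<t}=[w_1,\dots,w_{t-1}]$ and $\Sigma_{<t}$ is the corresponding leading block of $\Sigma$.
\end{definition}

Let $B=(b_{st})$ be strictly upper triangular, and let $\Sigma=\Omega^\top\Omega$ with $\Omega$ the upper triangular Cholesky factor. Then $W=Z\Omega$, where $Z=[z_1,\dots,z_T]$ has independent standard Gaussian entries. Since $z_s$ is independent of $y_{<t}$ for $s\ge t$, the definition says that
\begin{align}
\tfrac1n\E\big[F(Y)^\top F(Y)\big]=\Sigma,\qquad \tfrac1n\E\big[Z^\top F(Y)\big]=\Omega B. \label{eq:match}
\end{align}
These are the parameters for which both mismatch terms in \cite[Theorem~5]{reeves} vanish.

\subsection{Connection with Related Work}

Gaussian conditioning originates with Bolthausen \cite{bolthausen} and Bayati and Montanari \cite{bm}. It was extended to non-separable functions in \cite{bmn} and made quantitative in \cite{rv,reeves}. The closest work on non-Gaussian matrices is the following.

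\begin{itemize}
\item For separable AMP, asymptotic universality was proved by Bayati, Lelarge and Montanari \cite{blm}, Chen and Lam \cite{cl}, and Wang, Zhong and Fan \cite{wzf}. Dwivedi and Kim \cite{dk} need only uniformly integrable fourth powers. Dandi et al.\ \cite{dgpz} treat first-order methods by the cavity method.
\item Han \cite{han} proves non-asymptotic state evolution for row-separable first-order methods, with a rate of the form $n^{-1/C^T}$ up to logarithmic factors. Those results also cover individual rows and variance profiles, which we do not address.
\item Lovig, Wang and Fan \cite{lwf} prove asymptotic universality for non-separable AMP, assuming only bounded moments of all orders for the entries. Their nonlinearities and test functions must be approximable by polynomials whose tensors satisfy a bounded composition property. Their Example~1.1 identifies localization as an obstruction to universality.
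\item Arnese and Hu \cite{ah} obtain an $n^{-1/2}$ rate for Langevin dynamics with coordinatewise confinement and asymmetric sub-Gaussian disorder. They compare the posterior mean of the disorder with its Gaussian counterpart by a Stein-type calculation, and our matrix \eqref{eq:defect} plays the same role. In their model each coordinate carries Brownian noise of order one, and the posterior factorizes over rows. Here the dynamics are noiseless, we can afford to add only $O(n^{-1/2})$ per coordinate, and symmetry couples all the rows.
\end{itemize}

Several tools in the proof are borrowed. Smoothing by a band-limited kernel goes back to Berry and Esseen \cite{esseen}. Representing scores as conditional expectations is standard in the Fisher information central limit theorem \cite{jb}. The transport bound in Lemma~\ref{lem:transport} is the interpolation argument of \cite{ov,bonis}. Deleting rows and columns is the usual cavity argument; see \cite{bhx} for AMP. The passage from Theorem~\ref{thm:coupling} to state evolution follows \cite{reeves}. The main new ingredient is Theorem~\ref{thm:defect}.

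\section{Main Results}

Except in the lower bounds, we assume from now on all hypotheses of Theorem~\ref{thm:intro} other than \eqref{eq:deloc}.

\subsection{Coupling Construction}

We first build one coupling for each integer $r\in[n]$. These are merged into a single coupling in Section~\ref{sec:main}. The construction uses constants $M\ge1$ and $\kappa\in(0,1/2]$, which are fixed in Lemma~\ref{lem:SE} and Section~\ref{sec:defect}, respectively. Set
\[
\omega=\kappa\Big(\frac1{\sqrt r}+\sqrt{\frac rn}\Big)\le1,\qquad
\cC=\Big\{u\in\R^n:\ \sum_ie^{u_i^2/M^2}\le8n,\ \ \max_i|u_i|\le\sqrt{n/r}\Big\}.
\]
The set $\cC$ is closed and convex, so the Euclidean projection $\Pi$ onto it is $1$-Lipschitz.

\begin{lemma}[Band-Limited Noise]\label{lem:noise}
There is a smooth positive probability density $\varphi$ on $\R$ such that, with $C$ independent of $\kappa$:
\begin{enumerate}
\item[(a)] $|\varphi^{(j)}|\le\omega^j\varphi$ for all $j\ge0$.
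\item[(b)] For $j\ge1$, the function $\varphi^{(j)}/\varphi$ has mean zero and $\psi_2$ norm at most $C\omega^{j-1}/\sqrt r$ under $\varphi$.
\item[(c)] An $n\times T$ matrix $\zeta$ with i.i.d.\ entries of density $\varphi$ satisfies $\norm{\zeta}_{L^{24r}}\le C\kappa^{-1}\sqrt{nr}$.
\end{enumerate}
\end{lemma}

\begin{definition}[Coupling Construction]\label{def:coupling}
Let $\zeta_1,\dots,\zeta_T\in\R^n$ have i.i.d.\ entries of density $\varphi$, independent of $A$. At time $t$, proceed as follows.
\begin{enumerate}
\item Form a query, a noisy response, and an auxiliary iterate:
\begin{align}
h_t=\Pi f_t(\hat x_{<t}),\qquad v_t=\xi h_t+\zeta_t,\qquad \hat x_t=n^{-1/2}v_t+g_t(\hat x_{<t}). \label{eq:aux}
\end{align}
Write $H=[h_1,\dots,h_t]$, $V=[v_1,\dots,v_t]$ and $\zeta=[\zeta_1,\dots,\zeta_t]$. Let $\sP_s$ be the orthogonal projection onto the span of $h_1,\dots,h_s$, and put $\sP_s^\perp=\Id-\sP_s$.
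\item Let $\cG_t=\{\frac1nH^\top H\succeq\frac\lambda2\Id\}$. On $\cG_t$, write $H=QR$, where $Q=[q_1,\dots,q_t]$ satisfies $Q^\top Q=n\Id$ and $R$ is upper triangular with positive diagonal. Set $u_t=n^{-1/2}\sP_{t-1}^\perp VR^{-1}e_t$ on $\cG_t$, and $u_t=0$ otherwise.
\item Take a $W_{4r}$-optimal coupling between the conditional law of $u_t$ given $v_{<t}$ and $\normal(0,\Id_n)$. Using fresh randomness, draw $z_t$ from this coupling conditionally on $u_t$.
\item Set $w_t=\sum_{s\le t}\Omega_{st}z_s$ and $y_t=m_t(y_{<t})+w_t$.
\end{enumerate}
\end{definition}

The optimal couplings can be selected measurably \cite[Corollary~5.22]{villani}. The process $(x_t)$ is generated by \eqref{eq:x} from the same $A$, with no noise and no projection. Note that $H$ and $\cG_t$ are determined by $v_{<t}$, and that $\cG_t\subseteq\cG_{t-1}$.

Let $\mu$ be the law of $\xi$, let $\Phi(\zeta)=\prod_{i\le n,\,s\le t}\varphi(\zeta_{is})$, and write $\E_t=\E[\,\cdot\mid V]$. Define
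\begin{align}
p_H(V)=\int\Phi(V-\xi H)\,\mu(\dd\xi),\qquad S=\nabla_V\log p_H(V),\qquad \cE=\E_t\xi+SH^\top+HS^\top, \label{eq:defect}
\end{align}
where $H$ is held fixed in the gradient. For the GOE, integration by parts gives $\cE=0$. We call $\cE$ the defect, and write $\cE^\circ$ for its off-diagonal part.

\begin{theorem}\label{thm:defect}
There are constants $\kappa$ and $n_0$ such that $\norm{\one_{\cG_t}\cE^\circ}_{L^{4r}}\le C\sqrt r$ for all $n\ge n_0$, $r\in[n]$ and $t\in[T]$.
\end{theorem}

The smoothness of the noise alone would give a bound of order one for each entry of $\cE$. The theorem improves this by a factor of $n$. As a consequence, the exact identity of \cite[Theorem~3]{reeves} has an approximate counterpart for every Wigner matrix.

\begin{theorem}\label{thm:coupling}
The vectors $z_1,\dots,z_T$ are independent with law $\normal(0,\Id_n)$, so $(y_t)$ has the law \eqref{eq:y}. For $\kappa$ and $n\ge n_0$ as in Theorem~\ref{thm:defect}, and $Z_{\le t}=[z_1,\dots,z_t]$,
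\begin{align}
\norm[\big]{\one_{\cG_t}\big(AQ-Z_{\le t}-\tfrac1nQZ_{\le t}^\top Q\big)}_{L^{4r}}\le C\sqrt r,\qquad t\in[T]. \label{eq:AQ}
\end{align}
\end{theorem}

\subsection{Non-Asymptotic Upper Bounds}

We measure the failure of \eqref{eq:deloc} by
\[
d\coloneqq\max_{t\in[T]}\dist(\bar f_t,\cD),\qquad \cD\coloneqq\Big\{u\in\R^n:\sum_ie^{u_i^2/K^2}\le2n\Big\}.
\]

\begin{theorem}\label{thm:main}
There is a coupling of $X$ and $Y$ such that
\[
\bP\big[\norm{X-Y}\ge C(d+\sqrt r)\big]\le2e^{-r}\qquad\text{for all }0\le r\le n.
\]
\end{theorem}

Theorem~\ref{thm:intro} is the case $d=0$. Since $Y$ is a $C$-Lipschitz function of $Z$ (Lemma~\ref{lem:SE}), Gaussian concentration gives the following consequence.

\begin{cor}\label{cor:obs}
For every $1$-Lipschitz $\psi\colon\R^{n\times T}\to\R$ and all $0\le r\le n$,
\[
\bP\big[|\psi(X)-\E\psi(Y)|\ge C(d+\sqrt r)\big]\le4e^{-r}.
\]
In particular, if $d=0$ and $\psi_0\colon\R^T\to\R$ is $1$-Lipschitz, then $\frac1n\sum_i\psi_0(X_i)$ is within $C\sqrt{r/n}$ of $\frac1n\sum_i\E\psi_0(Y_i)$ with probability at least $1-4e^{-r}$.
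\end{cor}

\begin{cor}\label{cor:GOE}
For the GOE, the conclusion of Theorem~\ref{thm:intro} holds without \eqref{eq:deloc}, with $C=C(T,L,\lambda)$.
\end{cor}

\begin{proof}
Let $U$ be a Haar orthogonal matrix. Since $\norm{\bar f_t}^2\le n/\lambda$, the even moments of $(U\bar f_t)_i$ are at most those of $\normal(0,1/\lambda)$. For large $K=K(T,\lambda)\ge3$, the variable $\sum_t\frac1n\sum_i(e^{(U\bar f_t)_i^2/K^2}-1)$ therefore has mean at most $1$. Hence some fixed $U$ has $U\bar f_t\in\cD$ for all $t$. The vectors $Ux_t$ solve \eqref{eq:x} for the GOE matrix $UAU^\top$ and the functions $Uf_t(U^\top\cdot)$, $Ug_t(U^\top\cdot)$. Their comparison process is $(Uy_t)$, with the same $\Sigma$. Apply Theorem~\ref{thm:intro} and rotate back.
\end{proof}

\begin{remark}
After enlarging $K$, \eqref{eq:deloc} holds whenever the coordinates of the $f_t$ are bounded by a constant. It also holds when all $f_t,g_t$ commute with a transitive group of coordinate permutations, since $\bar f_t$ is then a constant vector. Finally, it holds for row-separable functions with $f_t(0),g_t(0)\in\cD$, since induction on $t$ gives $|\bar f_{t,i}|\le C+C\sum_s(|f_s(0)_i|+|g_s(0)_i|)$.
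\end{remark}

\subsection{Lower Bounds for Sign Matrices}

\begin{theorem}\label{thm:LB}
Let $(\xi_{ij})_{i\le j}$ be independent uniform signs and let $g_t\equiv0$. There are universal constants $c,r_0>0$ such that every coupling of $X$ and $Y$ satisfies the following.
\begin{enumerate}
\item[(a)] If $T=1$ and $f_1=\sqrt{n/k}\,(e_1+\dots+e_k)$ with $k\in[n]$, then $\bP[\norm{X-Y}\ge c\sqrt{n/k}]\ge1-e^{-cn}$.
\item[(b)] If $T=1$ and $f_1=\one$, then $\bP[\norm{X-Y}\ge c\sqrt r]\ge e^{-r}$ for each $r\ge r_0$ and all sufficiently large $n$.
\item[(c)] If $T=2$, $n\ge2$, $f_1=\one$ and $f_2\equiv\one+\sqrt{\log n}\,e_1$, then $\bP[\norm{X-Y}\ge c\sqrt{\log n}]\ge1-e^{-cn}$.
\end{enumerate}
\end{theorem}

Part (a) with $k=n$ and part (b) show that the order of the error and its tail are optimal. In (a) we have $\Sigma=1$ for every $k$, so taking $k=o(n)$ shows that a delocalization hypothesis is needed. We do not claim that \eqref{eq:deloc} is the weakest possible one. In (c), $\Sigma$ is positive definite and bounded, and \eqref{eq:deloc} holds with $K=2$ for large $n$. Thus the constant in Theorem~\ref{thm:intro} must depend on the smallest eigenvalue of $\Sigma$.

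\section{Proofs of Main Results}

\subsection{The Posterior Conditioning Approach}\label{sec:posterior}

Fix $t$. Each $h_s$ is a function of $v_{<s}$, so the conditional density of $V$ given $\xi$ is $\Phi(V-\xi H)$, with $H=H(v_{<t})$. It follows that
\begin{align}
\bP[\dd\xi\mid V]=\frac{\Phi(V-\xi H)}{p_H(V)}\,\mu(\dd\xi),\qquad \bP[\dd v_t\mid v_{<t}]\propto p_H(V)\,\dd v_t. \label{eq:post}
\end{align}
In computing $\E_t$ we may therefore treat $H$ and $V$ as constants, with $\zeta=V-\xi H$. We write $\E_0$ for integration of $\xi$ against $\mu$ with $H$ and $V$ fixed.

\paragraph{An Algebra of Differential Operators.}
Let $D=(D_{is})_{i\le n,s\le t}$ be commuting variables, with $D_{is}$ acting as $\partial/\partial\zeta_{is}$. Let $\cA$ be the commutative Banach algebra of real power series $\fp=\sum_\gamma\fp_\gamma D^\gamma$ with
\[
\norm{\fp}_\cA=\sum_\gamma|\fp_\gamma|\,\omega^{|\gamma|}<\infty.
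\]
Define $[\fp]=(\fp\Phi)(\zeta)/\Phi(\zeta)$. By Lemma~\ref{lem:noise}(a) and the product form of $\Phi$,
\begin{align}
|[\fp]|\le\norm{\fp}_\cA,\qquad [\fp\fq]=[\fp][\fq]\quad\text{if $\fp$ and $\fq$ involve disjoint sets of rows of $D$.} \label{eq:eval}
\end{align}
The same derivative bounds show that the Taylor series of $\Phi$ and its derivatives converge everywhere. Hence $e^{\langle U,D\rangle}$ acts on $\fp\Phi$ as translation by $U\in\R^{n\times t}$.

We allow $\fp$ to depend on $\xi$, with norm growing at most exponentially, and we define $\cL(\fp)$ to be the conditional expectation of $[\fp]$ given $V$. For $i\ne k$ put
\[
\partial_{ik}=H_k\cdot D_i+H_i\cdot D_k.
\]
Differentiating $p_H$ under the integral gives $S_{is}=\cL(D_{is})$. Thus
\begin{align}
|S_{is}|\le\omega\le1,\qquad \cE_{ij}=\cL(\xi_{ij}+\partial_{ij})\quad(i\ne j). \label{eq:EL}
\end{align}

\begin{lemma}[Cancellation]\label{lem:null}
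Let $i\ne k$. Suppose that $\fp$ depends on $\xi$ only through $\xi_{ik}$, that $\fq$ does not depend on $\xi_{ik}$, and that $\E_0(\fp\,e^{-\xi_{ik}\partial_{ik}})=0$. Then $\cL(\fp\fq)=0$.
\end{lemma}

\begin{proof}
By \eqref{eq:post} and the translation property,
\[
p_H(V)\,\cL(\fp\fq)=\Big(\E_0\big(\fp\fq\,e^{-\langle\xi H,D\rangle}\big)\Phi\Big)(V).
\]
The expectation converges in $\cA$ because the entries are sub-Gaussian. Now
\[
\langle\xi H,D\rangle=\sum_{j<l}\xi_{jl}\partial_{jl}+\sum_j\xi_{jj}H_j\cdot D_j.
\]
By independence under $\mu$, the expectation has $\E_0(\fp\,e^{-\xi_{ik}\partial_{ik}})$ as a factor.
\end{proof}

\subsection{Proof of Defect Bound (Theorem~\ref{thm:defect})}\label{sec:defect}

We show that $\cE_{ij}$ contains two derivatives, in rows $i$ and $j$. Lemma~\ref{lem:null} lets us replace each derivative by a centered average over the other entries of its row, and each average has size $n^{-1/2}$. Until $\kappa$ is chosen after \eqref{eq:entry}, no constant depends on $\kappa$.

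\paragraph{Truncation.}
Put $a=1/(TM^2)$. The columns of $H$ lie in $\cC$, so convexity of the exponential gives the deterministic bounds
\begin{align}
\frac1n\sum_ie^{a\norm{H_i}^2}\le8,\qquad \max_i\norm{H_i}^2\le\frac{Tn}r. \label{eq:H}
\end{align}
Choose a constant $J\ge1$ so large that \eqref{eq:H} implies $\frac1n\sum_k\norm{H_k}^2\one\{\norm{H_k}>J\}\le\lambda/8$. We also require, for $l\ne k$, that
\[
\nu_{lk}\coloneqq\E\big[(\xi_{lk}-\bar\xi_{lk})^2\one\{|\xi_{lk}|\le J\}\big]\ge\tfrac12,\qquad\text{where }\bar\xi_{lk}=\E\big[\xi_{lk}\,\big|\,|\xi_{lk}|\le J\big].
\]
This holds for large $J$ by Condition~\ref{cond:W}. The variables $\rho_{lk}=\nu_{lk}^{-1}(\xi_{lk}-\bar\xi_{lk})\one\{|\xi_{lk}|\le J\}$ satisfy
\begin{align}
\E_0\rho_{lk}=0,\qquad \E_0(\rho_{lk}\xi_{lk})=1,\qquad |\rho_{lk}\xi_{lk}^m|\le C^{m+1}\quad(m\ge0). \label{eq:rho}
\end{align}
For $u\in\R^t$, $s\in[t]$ and $\alpha\in\mathbb N_0^t$, let
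\[
\chi(u)=\min\{1,(2-\norm u/J)_+\},\qquad \psi_{s\alpha}(u)=\chi(u)\,u_s\,u^\alpha.
\]
The supremum norm and Lipschitz constant of $\psi_{s\alpha}$ are at most $C^{|\alpha|+1}$. If $n\ge n_0\coloneqq64J^2/\lambda$, then on $\cG_t$,
\begin{align}
\widehat\Sigma\coloneqq\frac1n\sum_{k\notin\{i,j\}}\chi(H_k)H_kH_k^\top\succeq\frac\lambda4\Id\qquad\text{for all }i\ne j. \label{eq:gram}
\end{align}
In the next three steps we work on $\cG_t$ and fix $i\ne j$.

\paragraph{Reduction to Second Derivatives.}
Since $\xi_{ij}$ has mean zero and variance one,
\[
\E_0\big((\xi_{ij}+z)e^{-\xi_{ij}z}\big)=z^2\Psi(z)
\]
for an entire function $\Psi$. By the sub-Gaussian moment bounds, its $m$-th Taylor coefficient is at most $C^{m+1}/\sqrt{m!}$ in absolute value. Hence $\norm{\Psi(\partial_{ij})}_\cA\le C\exp(C\norm{\partial_{ij}}_\cA^2)$. Define
\[
\fq_0=\Psi(\partial_{ij})\,e^{\xi_{ij}\partial_{ij}}\,\frac{\one\{|\xi_{ij}|\le2\}}{\bP[|\xi_{ij}|\le2]}.
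\]
The denominator is at least $3/4$. Lemma~\ref{lem:null} applies to $\fp=\xi_{ij}+\partial_{ij}-\partial_{ij}^2\fq_0$ and $\fq=1$, so \eqref{eq:EL} gives
\begin{align}
\cE_{ij}=\cL(\partial_{ij}^2\fq_0),\qquad \norm{\fq_0}_\cA\le Ce^{C\omega^2(\norm{H_i}^2+\norm{H_j}^2)}. \label{eq:second}
\end{align}

\paragraph{Averaging over Rows.}
For $l\in\{i,j\}$ and $k\notin\{i,j\}$, define
\[
N_{lk}=\rho_{lk}e^{\xi_{lk}\partial_{lk}},\qquad \bar N_{lk}=\E_0\big(\rho_{lk}e^{\xi_{lk}H_k\cdot D_l}\big).
\]
By \eqref{eq:rho}, $N_{lk}$ is an admissible $\fp$ in Lemma~\ref{lem:null}. Also by \eqref{eq:rho}, $\bar N_{lk}=(H_k\cdot D_l)(1+\theta_{lk})$, where $\theta_{lk}$ is a series in $D_l$ with $\norm{\theta_{lk}}_\cA\le C\omega$ whenever $\norm{H_k}\le2J$. Therefore
\[
\frac1n\sum_{k\notin\{i,j\}}\chi(H_k)H_k\bar N_{lk}=(\widehat\Sigma+\Theta_l)D_l,
\]
where $\Theta_l$ is a $t\times t$ matrix of series in $D_l$, each of norm at most $C\omega$. Suppose that $\omega\le\omega_0$ for a small constant $\omega_0$. By \eqref{eq:gram} and a Neumann series, $\widehat\Sigma+\Theta_l$ is then invertible. The entries of the inverse are series in $D_l$ of norm at most $C$ that do not depend on $\xi$.

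Solve for $D_i$ and $D_j$, and substitute into both factors of $\partial_{ij}^2=(H_j\cdot D_i+H_i\cdot D_j)^2$ in \eqref{eq:second}. This writes $\cE_{ij}$ as a sum, over $l,l'\in\{i,j\}$ and $s,s'\in[t]$, of terms
\begin{align}
\frac1{n^2}\sum_{k,k'\notin\{i,j\}}\psi_{s0}(H_k)\psi_{s'0}(H_{k'})\,\cL\big(\fq\bar N_{lk}\bar N_{l'k'}\big). \label{eq:term}
\end{align}
Here $\fq$ does not depend on $k,k'$, and involves only $D_i$, $D_j$ and $\xi_{ij}$. Writing $i^*=j$ and $j^*=i$, we have
\[
\norm{\fq}_\cA\le\bar q\coloneqq C\norm{H_{l^*}}\norm{H_{(l')^*}}\,e^{C\omega^2(\norm{H_i}^2+\norm{H_j}^2)}.
\]
The pairs $k=k'$ contribute at most $C\bar q/n$ to \eqref{eq:term}. If $k\ne k'$, then $\xi_{ij}$, $\xi_{lk}$ and $\xi_{l'k'}$ are three distinct independent entries. Expanding the product and applying Lemma~\ref{lem:null} gives
\begin{align}
\cL\big(\fq\bar N_{lk}\bar N_{l'k'}\big)=\cL\big(\fq\,(N_{lk}-\bar N_{lk})(N_{l'k'}-\bar N_{l'k'})\big). \label{eq:center}
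\end{align}

\paragraph{Factorization.}
For all $l\ne k$ in $[n]$, define the real random variables
\begin{gather*}
\eta_{lk}^{(m)}=\rho_{lk}\xi_{lk}^m\,\big[e^{\xi_{lk}H_l\cdot D_k}\big]-\E_0(\rho_{lk}\xi_{lk}^m),\\
\Lambda_l^{s\alpha}=\frac1{\sqrt n}\sum_{k\ne l}\psi_{s\alpha}(H_k)\,\eta_{lk}^{(|\alpha|)},\qquad
\sigma_l=1+\sum_{s,\alpha}\frac{|\Lambda_l^{s\alpha}|}{\alpha!}.
\end{gather*}
Expand $N_{lk}-\bar N_{lk}$ in powers of $D_l$. The coefficient of $D_l^\alpha$ involves only the row $D_k$, and its value under $[\,\cdot\,]$ is $H_k^\alpha\eta_{lk}^{(|\alpha|)}/\alpha!$. By \eqref{eq:eval} and \eqref{eq:center}, the pairs $k\ne k'$ contribute to \eqref{eq:term} the amount
\[
\frac1{n^2}\,\E_t\sum_{\alpha,\alpha'}\frac{[\fq D_l^\alpha D_{l'}^{\alpha'}]}{\alpha!\,\alpha'!}
\sum_{\substack{k,k'\notin\{i,j\}\\k\ne k'}}\psi_{s\alpha}(H_k)\eta_{lk}^{(|\alpha|)}\,\psi_{s'\alpha'}(H_{k'})\eta_{l'k'}^{(|\alpha'|)}.
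\]
We have $|[\fq D_l^\alpha D_{l'}^{\alpha'}]|\le\bar q$ because $\omega\le1$. The inner sum differs from $n\Lambda_l^{s\alpha}\Lambda_{l'}^{s'\alpha'}$ by at most $5n$ terms, each bounded by $C^{|\alpha|+|\alpha'|+1}e^{C\omega(\norm{H_i}+\norm{H_j})}$. So the absolute value of \eqref{eq:term} is at most
\[
\frac{C\bar q}n\Big(\E_t(\sigma_l\sigma_{l'})+e^{C\omega(\norm{H_i}+\norm{H_j})}\Big).
\]
Sum over $l,l',s,s'$ and use $\sigma_l\ge1$. For a constant $C_0\ge1$ independent of $\kappa$, we obtain
\begin{align}
|\cE_{ij}|\le\frac Cn\,\tau_i\tau_j\,\E_t\big(\norm{H_j}^2\sigma_i^2+\norm{H_i}^2\sigma_j^2\big),\qquad \tau_i\coloneqq e^{C_0\omega^2\norm{H_i}^2}. \label{eq:entry}
\end{align}

Now fix $\kappa\le\min\{1,\omega_0\}/2$ with $48C_0\kappa^2\le a$. By \eqref{eq:H}, $\omega^2\norm{H_i}^2\le2\kappa^2(\norm{H_i}^2/r+T)$. Hence
\begin{align}
\tau_i^{12}\le Ce^{a\norm{H_i}^2/(2r)},\qquad \frac1n\sum_i\tau_i^{12}(1+\norm{H_i})^8\le C. \label{eq:tau}
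\end{align}
Squaring \eqref{eq:entry} and summing gives $\one_{\cG_t}\norm{\cE^\circ}^2\le C\,\E_t\big(\frac1n\sum_i\tau_i^2\sigma_i^4\big)$. Conditional expectation contracts $L^{2r}$, so it remains to prove
\begin{align}
\norm[\Big]{\frac1n\sum_i\tau_i^2\sigma_i^4}_{L^{2r}}\le Cr. \label{eq:goal}
\end{align}
This is a statement about the unconditional law, under which $\xi$ and $\zeta$ are independent and $H$ depends on both.

\paragraph{Decomposition of Row Sums.}
Fix $s,\alpha$ and a further multi-index $\beta\in\mathbb N_0^t$. Put $m=|\alpha|+|\beta|$ and $\phi_k=[D_k^\beta]$. The variable $\phi_k$ is a function of the $k$-th row of $\zeta$, with $|\phi_k|\le\omega^{|\beta|}$. If $\beta\ne0$, then Lemma~\ref{lem:noise} shows that it is centered and that
\begin{align}
\norm{\phi_k}_{\psi_2}\le C\omega^{|\beta|-1}/\sqrt r. \label{eq:phi}
\end{align}
Let $a_{lk}=\E(\rho_{lk}\xi_{lk}^m)$ and $\Xi_{lk}=\rho_{lk}\xi_{lk}^m-a_{lk}$, with $a_{ll}=\Xi_{ll}=0$. The matrix $\Xi$ is symmetric, with independent centered entries bounded by $C^{m+1}$. Set
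\[
U_l^{s\alpha\beta}=\frac1{\sqrt n}\sum_k\Xi_{lk}\phi_k\psi_{s\alpha}(H_k),\qquad
\bar U_l^{s\alpha\beta}=\frac1{\sqrt n}\sum_ka_{lk}\phi_k\psi_{s\alpha}(H_k).
\]
Expanding the exponential in $\eta_{lk}^{(|\alpha|)}$ gives
\[
\Lambda_l^{s\alpha}=\sum_\beta\frac{H_l^\beta}{\beta!}\big(U_l^{s\alpha\beta}+\one\{\beta\ne0\}\bar U_l^{s\alpha\beta}\big).
\]
Since $x^j\le\sqrt{j!}\,e^{x^2/2}$ for $x\ge0$, we have $(\omega\norm{H_l})^j\le\sqrt{j!}\,\tau_l$. Therefore
\begin{align}
\sigma_l\le1+\tau_l\big(\sigma_l'+\norm{H_l}\sigma_l''\big), \label{eq:split}
\end{align}
where
\[
\sigma_l'=\sum_{s,\alpha,\beta}\frac{\sqrt{|\beta|!}}{\alpha!\beta!}\,\frac{|U_l^{s\alpha\beta}|}{\omega^{|\beta|}},\qquad
\sigma_l''=\sum_{s,\alpha}\sum_{\beta\ne0}\frac{\sqrt{|\beta|!}}{\alpha!\beta!}\,\frac{|\bar U_l^{s\alpha\beta}|}{\omega^{|\beta|-1}}.
\]
The coefficients are summable against any geometric growth:
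\begin{align}
\sum_{\alpha,\beta}\frac{\sqrt{|\beta|!}}{\alpha!\beta!}C^{|\alpha|+|\beta|}=e^{Ct}\sum_{j\ge0}\frac{(Ct)^j}{\sqrt{j!}}<\infty. \label{eq:sum}
\end{align}
Below we use that $\norm{(1+\norm A_\op)^T}_{L^{24r}}\le C$, which follows from Lemma~\ref{lem:standard} and $r\le n$.

\paragraph{Removing the Noise.}
Let $H^0$ be the queries produced by \eqref{eq:aux} with $\zeta=0$. They depend only on $\xi$, and induction on time gives
\[
\norm{H-H^0}\le C(1+\norm A_\op)^T\norm\zeta/\sqrt n.
\]
Let $\beta\ne0$. If $H$ is replaced by $H^0$ in $\bar U_l^{s\alpha\beta}$, then conditionally on $\xi$ the summands are independent and centered. By \eqref{eq:phi}, the resulting variable has $L^{8r}$ norm at most $C^{m+1}\omega^{|\beta|-1}$. The replacement changes the variable by at most $C^{m+1}n^{-1/2}\norm\phi\norm{H-H^0}$, where $\phi=(\phi_k)_{k\le n}$. Lemmas~\ref{lem:noise} and~\ref{lem:standard} give
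\[
\norm\phi_{L^{24r}}\le C\omega^{|\beta|-1}\sqrt{n/r},\qquad \norm\zeta_{L^{24r}}\le C\sqrt{nr}.
\]
By H\"older's inequality with three factors, $\norm{\bar U_l^{s\alpha\beta}}_{L^{8r}}\le C^{m+1}\omega^{|\beta|-1}$. So \eqref{eq:sum} yields
\begin{align}
\norm{\sigma_l''}_{L^{8r}}\le C. \label{eq:s2}
\end{align}

\paragraph{Removing a Block of Rows.}
Fix $I\subseteq[n]$ with $|I|\le r$. Let $A^I$ be $A$ with the rows and columns in $I$ set to zero. Let $\hat x_s^I$, $h_s^I$ and $H^I$ be produced by \eqref{eq:aux} from $A^I$ and the same noise. For every vector $u$,
\[
\norm{(A-A^I)u}\le\norm{(Au)_I}+\norm A_\op\norm{u_I}.
\]
Apply this to $u=h_s^I$, and use $\norm{(h_s^I)_I}\le\norm{(h_s)_I}+\norm{h_s-h_s^I}$. This gives
\[
\norm{\hat x_s-\hat x_s^I}\le L(1+2\norm A_\op)\norm{\hat x_{<s}-\hat x^I_{<s}}+\norm{(Ah_s^I)_I}+\norm A_\op\norm{(h_s)_I},
\]
and hence
\begin{align}
\norm{H-H^I}\le C(1+\norm A_\op)^T\big(\norm{(AH^I)_I}+\norm{H_I}\big). \label{eq:block}
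\end{align}
The pair $(H^I,\zeta)$ is independent of all entries of $\xi$ in the rows $I$, and $\norm{H^I}\le C\sqrt n$. Lemma~\ref{lem:standard}(c), applied conditionally on this pair, gives $\norm{(AH^I)_I}_{L^{24r}}\le C\sqrt r$. It also shows that the vector $(U_l^{s\alpha\beta})_{l\in I}$, with $H$ replaced by $H^I$, has $L^{8r}$ norm at most $C^{m+1}\omega^{|\beta|}\sqrt r$. The replacement changes this vector by at most
\[
C^{m+1}\omega^{|\beta|}\,n^{-1/2}\norm\Xi_\op\norm{H-H^I},
\]
and $n^{-1/2}\norm\Xi_\op$ has $L^{24r}$ norm at most $C^{m+1}$. Combining \eqref{eq:block}, H\"older's inequality and \eqref{eq:sum}, we obtain
\begin{align}
\norm{\gamma_I}_{L^{8r}}\le C,\qquad \gamma_I\coloneqq\frac{\norm{(\sigma_l')_{l\in I}}}{\sqrt r+\norm{H_I}}. \label{eq:s1}
\end{align}

\paragraph{Proof of \eqref{eq:goal}.}
Partition $[n]$ into at most $2n/r$ deterministic blocks $I$ of size at most $r$. Put $\pi_I=(1+\norm{H_I}/\sqrt r)^4\max_{i\in I}\tau_i^6$. By \eqref{eq:tau} and convexity,
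\[
\pi_I^2\le Ce^{a\norm{H_I}^2/r}\le C\Big(1+\frac1r\sum_{i\in I}e^{a\norm{H_i}^2}\Big).
\]
Thus $\frac rn\sum_I\pi_I^2\le C$ by \eqref{eq:H}. Moreover, $\sum_{i\in I}\tau_i^6(\sigma_i')^4\le r^2\pi_I\gamma_I^4$. Now \eqref{eq:split}, \eqref{eq:tau} and the Cauchy--Schwarz inequality give
\[
\frac1n\sum_i\tau_i^2\sigma_i^4\le C+Cr\Big(\frac rn\sum_I\gamma_I^8\Big)^{1/2}+C\Big(\frac1n\sum_i(\sigma_i'')^8\Big)^{1/2}.
\]
By \eqref{eq:s2}, \eqref{eq:s1} and Minkowski's inequality, both averages in parentheses have $L^r$ norm at most $C$. This proves \eqref{eq:goal}. \qed

\subsection{Proof of Coupling Construction (Theorem~\ref{thm:coupling})}

The vectors $z_{<t}$ are functions of $v_{<t}$ and of auxiliary randomness that is independent of $(\xi,\zeta)$. The conditional law of $u_t$ given $(v_{<t},z_{<t})$ is therefore its conditional law given $v_{<t}$. It follows that $z_t\sim\normal(0,\Id_n)$ independently of $(v_{<t},z_{<t})$, which proves the first claim. Since $\sP_t$ is determined by $v_{<t}$ and has rank at most $T$, we also get
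\begin{align}
\norm{\sP_tz_t}_{L^{4r}}\le C\sqrt r. \label{eq:Pz}
\end{align}

\paragraph{A Conditional Stein Identity.}
Work on $\cG_t$, where $\norm{R^{-1}}_\op\le C$. Write $\sP^\perp=\sP_{t-1}^\perp$, and set
\[
\Gamma=\sP^\perp+\tfrac1nq_tq_t^\top,\qquad \delta=n^{-1/2}\,\sP^\perp\big(\cE q_t+(\E_t\zeta)R^{-1}e_t\big).
\]
We have $H^\top q_t=nR_{tt}e_t$, $\sP^\perp H=R_{tt}q_te_t^\top$ and $\xi q_t=(V-\zeta)R^{-1}e_t$. Multiply the definition of $\cE$ by $\sP^\perp$ on the left and by $q_t$ on the right. The result is
\[
u_t-\delta=-\sqrt n\,R_{tt}\,\Gamma Se_t.
\]
Condition on $v_{<t}$. By \eqref{eq:post} and \eqref{eq:EL}, $Se_t$ is the score of $v_t$ and is bounded. Also, $u_t$ is an affine function of $v_t$ with linear part $\sP^\perp/(\sqrt nR_{tt})$. For every smooth compactly supported $\psi$ on the range of $\sP^\perp$, integration by parts gives
\[
\E\big[(u_t-\delta)\psi(u_t)\mid v_{<t}\big]=\Gamma\,\E\big[\nabla\psi(u_t)\mid v_{<t}\big].
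\]
On that range the eigenvalues of $\Gamma$ lie in $[1,2]$. Apply Lemma~\ref{lem:transport} to $(\Gamma^{-1/2}u_t,\Gamma^{-1/2}\delta)$. It shows that the conditional law of $u_t$ is within $W_{4r}$ distance $\sqrt2\,\E[\norm\delta^{4r}\mid v_{<t}]^{1/(4r)}$ of $\normal(0,\Gamma)$. On $\R^n$, the matrix $\Id-\Gamma^{1/2}$ has rank at most $T$ and spectral norm at most one, so $W_{4r}(\normal(0,\Gamma),\normal(0,\Id_n))\le C\sqrt r$. By the choice of $z_t$,
\begin{align}
\norm{\one_{\cG_t}(u_t-z_t)}_{L^{4r}}\le\sqrt2\,\norm{\one_{\cG_t}\delta}_{L^{4r}}+C\sqrt r. \label{eq:uz}
\end{align}

\paragraph{Bounding the Error.}
The noise term in $\delta$ has $L^{4r}$ norm at most $C\sqrt r$ by Lemma~\ref{lem:noise}(c). So does the contribution of $\cE^\circ$, by Theorem~\ref{thm:defect} and $\norm{q_t}=\sqrt n$. For the diagonal, we have $|\cE_{ii}|\le|\E_t\xi_{ii}|+C\norm{H_i}$ and $|(q_t)_i|\le C\norm{H_i}$. By Cauchy--Schwarz and \eqref{eq:H}, its contribution is at most
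\[
C+C\Big(\frac1n\sum_i|\E_t\xi_{ii}|^4\Big)^{1/4},
\]
which also has $L^{4r}$ norm at most $C\sqrt r$. Since $u_t=\sP^\perp Aq_t+n^{-1/2}\sP^\perp\zeta R^{-1}e_t$, \eqref{eq:uz} gives
\begin{align}
\norm{\one_{\cG_t}\epsilon_t}_{L^{4r}}\le C\sqrt r,\qquad \epsilon_t\coloneqq\sP_{t-1}^\perp Aq_t-z_t. \label{eq:eps}
\end{align}

For $k<s$, the symmetry of $A$ and the identity $\sP_{k-1}^\perp q_s=q_s$ give $\langle q_k,Aq_s\rangle=\langle z_k+\epsilon_k,q_s\rangle$. Hence column $s$ of $AQ-Z_{\le t}-\frac1nQZ_{\le t}^\top Q$ equals
\[
\epsilon_s+\frac1n\sum_{k<s}\langle\epsilon_k,q_s\rangle q_k-\frac1n\sum_{s\le k\le t}\langle\sP_kz_k,q_s\rangle q_k.
\]
The bound \eqref{eq:AQ} now follows from \eqref{eq:Pz} and \eqref{eq:eps}. \qed

\subsection{Proof of Upper Bound (Theorem~\ref{thm:main})}\label{sec:main}

We first show that for each $r\in[n]$ there is a coupling, depending on $r$, with
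\begin{align}
\bP\big[\norm{X-Y}>C(d+\sqrt r)\big]\le e^{-r}. \label{eq:level}
\end{align}

\paragraph{Stability Bound.}
Subtracting \eqref{eq:y} from \eqref{eq:x} and inducting on time gives, under any coupling,
\begin{align}
\norm{X-Y}\le C(1+\norm A_\op)^T\,\norm{AF(Y)-Z\Omega-F(Y)B}. \label{eq:stab}
\end{align}
By Lemmas~\ref{lem:standard} and~\ref{lem:SE}, the right side is at most $C\sqrt n$ with probability at least $1-e^{-n}$. This proves \eqref{eq:level} when $\max\{r,\lceil d^2\rceil\}>c_0n$, for any fixed constant $c_0>0$. Otherwise we replace $r$ by $\max\{r,\lceil d^2\rceil\}$. We may thus assume $d^2\le r\le c_0n$, where $c_0\le1/n_0$ is a small constant chosen below.

\paragraph{Induction on Time.}
Use Definition~\ref{def:coupling}. By Markov's inequality, Theorem~\ref{thm:coupling}, and Lemmas~\ref{lem:standard} and~\ref{lem:SE}, the following hold together with probability at least $1-e^{-r}$:
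\begin{itemize}
\item $\norm A_\op\le C$;
\item the bounds \eqref{eq:SE1} and \eqref{eq:SE2};
\item $AQ=Z_{\le t}+\frac1nQZ_{\le t}^\top Q+O(\sqrt r)$ for each $t$ such that $\cG_t$ occurs.
\end{itemize}
On this event we prove $\hat x_t=y_t+O(\sqrt r)$ by induction on $t$.

Assume this for all times before $t$, and let $F$ consist of the first $t$ columns of $F(Y)$. Since $\Pi$ is $1$-Lipschitz, \eqref{eq:SE2} gives $H=F+O(\sqrt r)$. By \eqref{eq:SE1},
\[
\tfrac1nH^\top H=\Sigma_{\le t}+O(\sqrt{r/n}),\qquad \tfrac1nZ_{\le t}^\top H=\Omega_{\le t}B_{\le t}+O(\sqrt{r/n}),
\]
where the subscripts on square matrices denote leading blocks. The implied constants do not depend on $c_0$. For small $c_0$, the eigenvalues of $\frac1nH^\top H$ therefore lie in $[\lambda/2,2/\lambda]$, and $\cG_t$ occurs. The Cholesky factor is smooth on the positive definite cone, so it is Lipschitz on this compact convex set of matrices. Hence $R=\Omega_{\le t}+O(\sqrt{r/n})$. Multiplying the expansion of $AQ$ by $R$ gives
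\begin{align}
AH=Z_{\le t}R+HR^{-1}\big(\tfrac1nZ_{\le t}^\top H\big)+O(\sqrt r)=Z_{\le t}\Omega_{\le t}+FB_{\le t}+O(\sqrt r). \label{eq:AH}
\end{align}
By Lemma~\ref{lem:noise}(c) and Markov's inequality, we may also include the bound $\norm\zeta\le C\sqrt{nr}$ in our event, after enlarging the constants. The last column of \eqref{eq:AH} and the update \eqref{eq:aux} then give $\hat x_t=y_t+O(\sqrt r)$. This completes the induction.

At $t=T$, \eqref{eq:AH} and $H=F(Y)+O(\sqrt r)$ show that the right side of \eqref{eq:stab} is $O(\sqrt r)$. This proves \eqref{eq:level}.

\paragraph{Merging the Couplings.}
Let $r\in[n]$, and let $E,E'$ be closed sets with $\bP[X\in E]>2e^{-r}$ and $\bP[Y\in E']>2e^{-r}$. By \eqref{eq:level}, $Y$ lies in the closed $C(d+\sqrt r)$-neighborhood $E^+$ of $E$ with probability greater than $e^{-r}$. By Gaussian concentration, $\dist(Y,E')$ is within $C\sqrt r$ of its mean outside an event of probability $e^{-r}$. Both $E'$ and $E^+$ contain points at which this holds, so $\dist(E^+,E')\le2C\sqrt r$. Hence $\dist(E,E')<C(d+\sqrt r)$ for a larger $C$.

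Lemma~\ref{lem:glue} now gives one coupling with $\bP[\norm{X-Y}>C(d+\sqrt r)]\le2e^{-r}$ for all $r\in[n]$. For real $r\in[\log2,n]$, apply this at $\lceil r\rceil\le2r$ and enlarge $C$. For $r<\log2$ the claim is trivial. \qed

\subsection{Proof of Lower Bounds (Theorem~\ref{thm:LB})}

In all three cases $B=0$ and $Y=W$. For $0<h\le1$, the points of $[0,1]$ at distance at least $h/4$ from $h\mathbb Z$ have Lebesgue measure at least $1/4$. Hoeffding's inequality therefore gives, for $z\sim\normal(0,\Id_n)$,
\begin{align}
\bP\big[\dist(z,h\mathbb Z^n)\ge ch\sqrt n\big]\ge1-e^{-cn}. \label{eq:lattice}
\end{align}
In (a), $x_1\in k^{-1/2}\mathbb Z^n$ and $y_1\sim\normal(0,\Id_n)$. In (c), $x_2-x_1\in\sqrt{(\log n)/n}\,\mathbb Z^n$ and $y_2-y_1\sim\normal(0,\frac{\log n}n\Id_n)$. Both claims follow from \eqref{eq:lattice}.

In (b), $n^{-1/2}\langle\one,x_1\rangle=n^{-1}\sum_{i,j}\xi_{ij}$ converges in law to $\normal(0,2)$, while $n^{-1/2}\langle\one,y_1\rangle\sim\normal(0,1)$. For $r\ge r_0$ and large $n$, the first variable exceeds $\sqrt{3r}$ with probability at least $2e^{-r}$. The second exceeds $\sqrt{2r}$ with probability at most $e^{-r}$. So $\norm{x_1-y_1}\ge(\sqrt3-\sqrt2)\sqrt r$ with probability at least $e^{-r}$. \qed

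\section{Further Technical Results}

\subsection{Concentration Bounds}

\begin{lemma}\label{lem:standard}
The following hold for $p\ge1$, with universal constants.
\begin{enumerate}
\item[(a)] A $1$-Lipschitz function of a standard Gaussian vector differs from its mean by more than $\sqrt{2r}$ with probability at most $2e^{-r}$.
\item[(b)] If $U\in\R^k$ has independent centered coordinates of $\psi_2$ norm at most one, then $\norm U_{L^p}\le C(\sqrt k+\sqrt p)$. For fixed $u$, we have $\norm{\langle u,U\rangle}_{\psi_2}\le C\norm u$, and hence $\norm{\langle u,U\rangle}_{L^p}\le C\sqrt p\norm u$.
\item[(c)] Let $\Xi\in\R^{n\times n}$ be symmetric, with independent centered entries on and above the diagonal of $\psi_2$ norm at most one. For fixed $u\in\R^n$ and $I\subseteq[n]$,
\[
\norm[\big]{\norm\Xi_\op}_{L^p}\le C(\sqrt n+\sqrt p),\qquad \norm{(\Xi u)_I}_{L^p}\le C\norm u\big(\sqrt{|I|}+\sqrt p\big).
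\]
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is \cite[Theorem~5.6]{boucheron}. In (b), the first bound follows from $\E e^{\norm U^2}\le2^k$, and the second is \cite[Proposition~2.6.1]{vershynin}. The first bound in (c) follows from \cite[Corollary~4.4.8]{vershynin}. For the second, split $\Xi$ into its upper triangular and strictly lower triangular parts. Each part has independent rows, so (b) applies to each.
\end{proof}

\begin{lemma}\label{lem:SE}
We have $\norm B\le C$, and $Y$ and $F(Y)$ are $C$-Lipschitz functions of $Z$. The constant $M$ can be chosen so that, for each $r\in[n]$, with probability at least $1-e^{-r}/4$,
\begin{gather}
\norm Z+\norm{F(Y)}\le C\sqrt n,\qquad \norm[\big]{\tfrac1nF(Y)^\top F(Y)-\Sigma}+\norm[\big]{\tfrac1nZ^\top F(Y)-\Omega B}\le C\sqrt{r/n}, \label{eq:SE1}\\
\max_t\dist\big(f_t(y_{<t}),\cC\big)\le d+C\sqrt r. \label{eq:SE2}
\end{gather}
\end{lemma}

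\begin{proof}
By \eqref{eq:match} and Cauchy--Schwarz, $\norm B\le C$. So each $m_t$ is $C$-Lipschitz, and the Lipschitz claims follow by induction on $t$.

Let $u$ be a sum or difference of two columns of $[Z,F(Y)]$. Then $\norm u$ is $C$-Lipschitz in $Z$, has variance at most $C$, and satisfies $\E\norm u^2\le Cn$. On the event $|\norm u-\E\norm u|\le C\sqrt r$, we therefore have $|\norm u^2-\E\norm u^2|\le C\sqrt{nr}$. Gaussian concentration, a union bound, polarization and \eqref{eq:match} give \eqref{eq:SE1} outside an event of probability $e^{-r}/8$.

Choose $\bar u\in\cD$ with $\norm{\bar u-\bar f_t}\le d$, and put $u=\bar u+f_t(y_{<t})-\bar f_t$. Each coordinate of $u-\bar u$ has $\psi_2$ norm at most $C$. For a large constant $M$, it follows that $\E\sum_ie^{u_i^2/M^2}\le4n$. So $u$ lies in $\cC_0=\{v:\sum_ie^{v_i^2/M^2}\le8n\}$ with probability at least $1/2$. The variable $\dist(u,\cC_0)$ is $C$-Lipschitz in $Z$ and has median zero. Hence it is at most $C\sqrt r$ outside an event of probability $e^{-r}/(8T)$.

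Finally, let $v\in\cC_0$, and set to zero its coordinates of modulus greater than $\sqrt{n/r}$. This produces a point of $\cC$ at squared distance at most $\frac rn\sum_iv_i^4\le Cr$ from $v$, which proves \eqref{eq:SE2}.
\end{proof}

\subsection{Transport Bounds}

\begin{lemma}[cf.\ \cite{ov,bonis}]\label{lem:transport}
Let $1<p<\infty$, and let $u,\delta\in L^p$ be random vectors in $\R^k$. Suppose that $\E[(u-\delta)\psi(u)]=\E\nabla\psi(u)$ for all $\psi\in C_c^\infty(\R^k)$. Then the law of $u$ is within $W_p$ distance $\norm\delta_{L^p}$ of $\normal(0,\Id_k)$.
\end{lemma}

\begin{proof}
Let $z\sim\normal(0,\Id_k)$ be independent of $(u,\delta)$, and put $u_\theta=u\cos\theta+z\sin\theta$. For $0<\theta<\pi/2$, the hypothesis and Gaussian integration by parts give
\[
\E[(u-\delta)\psi(u_\theta)]=\cos\theta\;\E\nabla\psi(u_\theta),\qquad \E[z\psi(u_\theta)]=\sin\theta\;\E\nabla\psi(u_\theta).
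\]
Hence $\E[\frac{\dd}{\dd\theta}u_\theta\mid u_\theta]=-\sin\theta\,\E[\delta\mid u_\theta]$. The laws of $u_\theta$ form a $W_p$-continuous curve that solves the continuity equation with this velocity field. For such a curve, the $W_p$ distance between the endpoints is at most the integral of the $L^p$ norm of the velocity \cite[Theorem~8.3.1]{ags}. That integral is at most $\norm\delta_{L^p}\int_0^{\pi/2}\sin\theta\,\dd\theta=\norm\delta_{L^p}$.
\end{proof}

\begin{lemma}\label{lem:glue}
Let $\nu,\nu'$ be probability measures on $\R^k$, let $0<\Delta_1\le\dots\le\Delta_n$, and let $\varepsilon_1,\dots,\varepsilon_n>0$. Suppose that $\dist(E,E')<\Delta_r$ whenever $r\in[n]$ and $E,E'$ are closed sets with $\nu(E)>\varepsilon_r$ and $\nu'(E')>\varepsilon_r$. Then some coupling $(X,Y)$ of $\nu,\nu'$ satisfies $\bP[\norm{X-Y}>\Delta_r]\le\varepsilon_r$ for all $r\in[n]$.
\end{lemma}

\begin{proof}
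Start with $(\nu_0,\nu_0')=(\nu,\nu')$. At stage $r$, consider the measures supported on $\{\norm{x-y}\le\Delta_r\}$ whose marginals are dominated by $\nu_{r-1}$ and $\nu'_{r-1}$. This family is tight and weakly closed, so it has a member $\pi_r$ of maximal mass. Subtract its marginals to obtain $\nu_r$ and $\nu_r'$, which have equal mass.

Suppose that this mass exceeds $\varepsilon_r$. Then the supports of $\nu_r$ and $\nu_r'$ contain points at distance less than $\Delta_r$. Restrict the two measures to small balls around these points. The product of the restrictions can be added to $\pi_r$, which contradicts maximality. So the mass left after stage $r$ is at most $\varepsilon_r$. Take $\sum_r\pi_r$ and add any coupling of $\nu_n$ and $\nu_n'$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:noise}}

Say that a smooth positive function $f$ has rate $b$ if $|f^{(j)}|\le b^jf$ for all $j$. Rates add under products, by the Leibniz rule. They scale under dilations, and are preserved by convolution with a probability measure.

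Consider the entire function
\[
s(z)=\frac{6(z-\sin z)}{z^3}=3\int_0^1(1-u)^2\cos(uz)\,\dd u.
\]
For real $x\ne0$ we have $0<s(x)<1$. The function $(1/s(x)-1)/x^2$ tends to $1/20$ at zero and to $1/6$ at infinity. Hence there are universal $c_1,c_2>0$ with
\begin{align}
(1+c_2x^2)^{-1}\le s(x)\le(1+c_1x^2)^{-1}. \label{eq:s}
\end{align}
Also, $|s(z)|\le Ce^{|\operatorname{Im}z|}/(1+|z|^2)$ on $\mathbb C$. Since $1+x^2\le2(1+|x+z|^2)(1+|z|^2)$, it follows that $|s(x+z)|\le Ce^{2|z|}s(x)$. Cauchy's estimate on the circle $|z|=j$ gives $|s^{(j)}(x)|\le Ce^{2j}s(x)$ for $j\ge1$. So $s$ has a universal rate $b_0$.

Let $\eta$ have density proportional to $s(x)^2s(x/\sqrt n)^{12r}$. This density has rate $12b_0(1+r/\sqrt n)$. The density $\varphi_1$ of $12b_0\kappa^{-1}\sqrt r\,\eta$ therefore has rate $\omega$. Let $G\sim\normal(0,1)$ be independent of $\eta$, and let $\varphi$ be the density of
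\[
\zeta_*=12b_0\kappa^{-1}\sqrt r\,\eta+\sqrt r\,G.
\]
Then (a) holds.

For (b), the mean is $\int\varphi^{(j)}=0$. In the convolution that defines $\varphi$, place one derivative on the Gaussian factor and $j-1$ derivatives on $\varphi_1$. This gives
\[
\frac{|\varphi^{(j)}(\zeta_*)|}{\varphi(\zeta_*)}\le\frac{\omega^{j-1}}{\sqrt r}\,\E\big[|G|\,\big|\,\zeta_*\big],
\]
and conditional expectation does not increase the $\psi_2$ norm.

For (c), let $p_0=s^2/\int s^2$. By \eqref{eq:s}, $p_0$ has a finite second moment. Jensen's inequality and \eqref{eq:s} give
\[
\int p_0(x)s(x/\sqrt n)^{12r}\,\dd x\ge\int p_0(x)e^{-12c_2rx^2/n}\,\dd x\ge e^{-Cr/n}.
\]
The upper bound in \eqref{eq:s} then yields $\E(1+c_1\eta^2/n)^{12r}\le e^{Cr/n}$. For $nT$ independent copies $\eta_i$ of $\eta$,
\[
\E\Big(1+\frac{c_1}n\sum_i\eta_i^2\Big)^{12r}\le\prod_i\E\big(1+c_1\eta_i^2/n\big)^{12r}\le e^{CTr}.
\]
So the vector $(\eta_i)$ has $L^{24r}$ norm at most $C\sqrt n$. The same holds for $nT$ independent copies of $G$, since $r\le n$. This proves (c). \qed

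\end{document}
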